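# The Best Verifier for Rare Flaws: Decision Lists and a Dilogarithm Law for Networks of AI Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aghazadeh and Pishro-Nik model a network of AI agents as a sparse graph of Boolean verifiers that certify binary subclaims by logical forcing. Their theory takes the verifier functions as given. We ask which functions are best when subclaims are flawed independently with a small probability $q$.

Suppose that the architecture is locally tree-like, that subclaims receive no private verdicts, and that links into the verifiers fail with probability $o(q)$. We show that, as $q\to0$, the largest number of flaws certified per verifier call is $(K_T(c)+o(1))/\ln(1/q)$. The optimum is over all Boolean functions, roles and degree laws. Here $T$ is the round budget, $c$ is the probability that a verdict is produced and delivered, and $K_T(c)$ is the value of a planar path problem. For an unrestricted round budget we solve this problem. Its value is the dilogarithm $\mathrm{Li}_2(c/2)$ for $c\le2/3$, and an explicit one-variable maximum otherwise.

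Decision lists attain the optimum. Without erasures they approach $0.842$ bits per call, whereas monotone verifiers, AND included, are limited to $\ln2\approx0.693$ bits. The remaining gap to one bit is caused by tree-likeness: on suitable graphs with short cycles, logical forcing closes it.

## I. Introduction

In a long proof or program written by competent agents, most steps are correct. The purpose of verification is to locate the few that are not, and its cost is the number of verifier calls.

The model of Aghazadeh and Pishro-Nik [1] makes this cost precise. Each verifier reports one Boolean function of some subclaims. A subclaim is certified when a report, together with earlier certificates, leaves it only one possible value. The model admits every Boolean function, with AND as the realistic example, and the architecture optimization in [1] ranges over a prescribed finite library of functions. We let the library vary:

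*If a verifier may compute any Boolean function, how many flaws can one call certify, and which function should it compute?*

### A. A toy example: making both verdicts useful

A passing AND test clears every subclaim in its scope. A failing one never clears any. Compare

$$f(x_1,x_2,x_3,x_4)=x_1\wedge x_2\wedge\neg(x_3\wedge x_4),$$

where $1$ means valid. This verifier reports whether the *first* flaw lies in the block $\{3,4\}$. The verdict $1$ clears the block $\{1,2\}$. The verdict $0$ clears nothing at first. Once other verifiers have cleared $\{1,2\}$, however, it clears $\{3,4\}$.

Both verdicts can therefore be used, at the price of an extra round. Each further block uses one more round. We prove that, for rare flaws on locally tree-like graphs, no other use of Boolean functions does asymptotically better.

### B. Main contributions

The following results concern the limit $q\to0$ without private verdicts. In C1–C3 the graphs are locally tree-like, and links into the verifiers fail with probability $o(q)$.

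**C1. The optimal yield for each round budget (Theorem 1).** The best number of certified flaws per call is $(K_T(c)+o(1))/\ln(1/q)$. The converse (Theorem 3) is a finite bound for graphs of large girth, uniform over degrees and verifier functions.

**C2. The limiting constant (Theorem 2).** We evaluate $K_\infty(c)$ for every $c\in(0,1]$.

**C3. AND is the best monotone verifier (Theorem 1).** For monotone functions the constant is $K_1(c)$, however many rounds are allowed.

**C4. Short cycles help (Theorem 4).** On unrestricted graphs with no verifier or link erasures, logical forcing reaches the entropy bound.

**Table I.** Optimal constants with no verifier or link erasures. The rate is the constant divided by $\ln2$.

| Graphs | Verifiers | Budget $T$ | Constant | Bits per call |
|---|---|---|---|---|
| tree-like | monotone | any $T\ge1$ | $(\ln2)^2\approx0.480$ | $0.693$ |
| tree-like | arbitrary | $1$ | $(\ln2)^2$ | $0.693$ |
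| tree-like | arbitrary | $2$ | $\ge0.543$ | $\ge0.783$ |
| tree-like | arbitrary | unrestricted | $\approx0.584$ | $0.842$ |
| arbitrary | arbitrary | unrestricted | $\ln2$ | $1$ |

### C. Organization of the paper

Section II discusses earlier work and Section III fixes the model. Section IV states the main theorems. Sections V and VI prove achievability and the converse. Section VII treats short cycles and lossy links, Section VIII lists what remains open, and Section IX concludes. The Appendix solves the path problem.

## II. Related Work

### A. Group testing

With AND verifiers, logical forcing is the definite-defectives algorithm [2]. That algorithm attains rate $\ln2$ when each item joins nearly the same number of tests and the defectives are not too sparse [3].

Mézard and Toninelli [4] proved that $\ln2$ is the optimal rate of zero-error two-stage testing in our limit, $n\to\infty$ and then $q\to0$. McMorrow and Scarlett [5] proved that it is the optimal nonadaptive rate for finding a small superset of $n^\theta$ defectives when $\theta\ge1/2$. The constant in the first row of Table I is thus already known for AND tests. Spatially coupled designs exceed it for $\theta<1/2$, using decoders that may err [6]. Our construction shares with these the idea of clearing populations one after another.

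Other test functions have also been studied. Tran, McMorrow and Scarlett [7] reach rate one with selectable thresholds. They note that arbitrary one-bit queries make the problem trivial when the design and decoder are unrestricted. Cascaded group testing [8] uses tests that return the identity of the first defective in an ordered list. Our verifiers return one bit of that answer, and are decision lists in the sense of Rivest [9].

### B. Sparse-graph codes

We use density evolution [10] in the form given in [1]. Our converse bounds the total service that one check can provide during decoding, in the spirit of the area theorem for erasure decoding [11]. Nonlinear checks were used for lossy compression in [12], and decoders with missing connections were analyzed in [13].

### C. What is new

The converse in [1] fixes the architecture and optimizes the decoder. The converses in [4], [5] fix the test function and optimize the design. We optimize the functions and the tree-like design together. To our knowledge, the improvement over $\ln2$ under logical forcing, the reduction of arbitrary verifiers to decision lists, and the resulting constants are new.

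## III. Model and Preliminaries

Throughout, we write

$$\lambda=\ln(1/q),\qquad \ell(x)=-\ln(1-x),\qquad \mathrm{Li}_2(x)=\int_0^x\frac{\ell(u)}{u}\,du .$$

### A. Logical forcing

A factor graph $G$ has $n$ variables and $m$ checks. The hidden values $X_i\in\{0,1\}$ are independent, with $\mathbb P(X_i=0)=q$. A variable with value $0$ is a *flaw*, and one with value $1$ is *valid*. Check $a$ computes $Z_a=f_a(X_{\partial a})$ for a Boolean function $f_a$ of its neighbors.

The erasures of [1] are independent and drawn once.

- The private verdict $A_i$ is $\mathsf U=\{0,1\}$ with probability $\epsilon\in(0,1]$, and is $\{X_i\}$ otherwise.
- A check's output is erased with probability $\epsilon^{\rm C}$.
- A variable-to-check link works with probability $\eta$, and a check-to-variable link with probability $\eta'$.

We put $c=(1-\epsilon^{\rm C})\eta'$ and assume $c>0$. Taking $\epsilon=1$ means that all evidence is paid for, since a private verdict can still be bought as a check of arity one.

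Messages are subsets of $\{0,1\}$. A tilde denotes the received message, which is $\mathsf U$ on a broken link. Initially $V^{(0)}_{i\to a}=A_i$. In round $t\ge0$, a check with an erased output sends $\mathsf U$, and any other check sends

$$C^{(t)}_{a\to i}=\{x_i:\ f_a(x)=Z_a,\ x_k\in\widetilde V^{(t)}_{k\to a}\text{ for all }k\ne i\}.$$

The variables reply with

$$V^{(t+1)}_{i\to a}=A_i\cap\bigcap_{a'\in\partial i\setminus\{a\}}\widetilde C^{(t)}_{a'\to i}.$$

With budget $T$, checks speak in rounds $0,\dots,T$, and the estimate is $\widehat M_i=A_i\cap\bigcap_a\widetilde C^{(T)}_{a\to i}$. By induction, every message contains the true value and can only shrink as $t$ grows. Our figure of merit is

$$N_T(G)=\mathbb E\,\#\{i:\ A_i=\mathsf U,\ \widehat M_i=\{0\}\}.$$

### B. Forcing probabilities

For an edge $(i,a)$ and $b\in\{0,1\}$, let $F^b_t(i,a)$ be the event that $f_a$ is constant on

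$$\{x:\ x_i=1-b,\ x_k\in\widetilde V^{(t)}_{k\to a}\text{ for all }k\neq i\},\tag{1}$$

with a value different from $f_a(b,X_{-i})$. Here $(b,X_{-i})$ is $X_{\partial a}$ with coordinate $i$ set to $b$. If $X_i=b$ and the output of $a$ is not erased, this is exactly the event $C^{(t)}_{a\to i}=\{b\}$. Write $\varphi^b_t(i,a)$ for its probability, with $\varphi^b_{-1}=0$.

Suppose that $G$ has girth greater than $4T+4$. Every ball of radius $2T+2$ is then a tree, so up to round $T$ the branches at any node carry independent randomness. In particular, $F_t^b(i,a)$ is independent of $X_i$, of the messages from $i$ to $a$, and of the link that carries them. Also,

$$\mathbb P\big(V^{(t)}_{i\to a}=\mathsf U\mid X_i=b\big)=\epsilon\prod_{a'\in\partial i\setminus\{a\}}\big(1-c\,\varphi^b_{t-1}(i,a')\big).\tag{2}$$

### C. Ensembles and yield

An *ensemble* is a role-typed configuration model as in [1]. It has finitely many variable roles and check templates. A template specifies a Boolean function and the role at each input position, or *socket*. Each role has a bounded degree law, and sockets of equal type are matched uniformly. The ratio $m/n$ tends to a constant $\alpha>0$. All roles share the parameters $q,\epsilon,c,\eta$.

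In an ensemble, all but $o(n)$ neighborhoods of any fixed radius are trees in expectation. Message probabilities converge to those given by (2) on the limiting tree, averaged over degrees [1, Theorem 1].

The *yield* of an ensemble is $\lim_n\mathbb E N_T(G_n)/m$. Let $Y_T(q)$ be the supremum of the yield over all ensembles, and let $Y_\infty=\sup_TY_T$. The ensemble may depend on $q$.

## IV. The Optimal Yield

**Definition 1 (Staircase).** A *staircase* is a finite sequence $P_0,\dots,P_M$ of nonzero points of $[0,\infty)^2$ in which each step strictly lowers one coordinate and keeps the other. Let $s_k$ be the coordinate sum of $P_k$. The coordinate kept in step $k$ is its *height* $z_k$. The *value* of the staircase is

$$I=\sum_{k=1}^M\ell(z_k)\ln\frac{s_{k-1}}{s_k}.$$

Let $K_T(c)$ be the supremum of $I$ over staircases with $s_0=c$ and at most $T$ steps, and let $K_\infty=\sup_TK_T$.

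Since $z_k\le s_k$, step $k$ contributes at most $\int_{s_k}^{s_{k-1}}\ell(s)\,ds/s$. Hence $K_\infty(c)\le\mathrm{Li}_2(1)<2$.

**Theorem 1 (Optimal yield).** Let $\epsilon=1$, fix $c\in(0,1]$ and $T\in\{1,2,\dots,\infty\}$, and let $q\to0$ with $1-\eta=o(q)$.

(a) $\lambda\,Y_T(q)\to K_T(c)$.

(b) If only monotone nondecreasing verifier functions are allowed, the limit is $K_1(c)$, and AND verifiers attain it.

(c) For every positive $K<K_T(c)$ there are ensembles with $\alpha\le q\lambda/K$ for small $q$ that leave only a fraction $o(q)$ of all variables unresolved. Their round budget is finite, at most $T$, and independent of $q$.

**Theorem 2 (Dilogarithm law).** For $0<c\le2/3$,

$$K_\infty(c)=\mathrm{Li}_2(c/2).$$

For $2/3<c\le1$, $K_\infty(c)$ is the supremum over positive $v\in[1-c,1/3]$ of

$$\Psi_c(v)=\mathrm{Li}_2(v)-\ell(v)^2+\big(2\ell(v)+\ln c\big)\ln\frac1{2v}.$$

*In words.* A staircase encodes a decision list, with one step for each block. For $c\le2/3$, the optimum is approached by many short blocks with alternating labels. Such a verifier reports the parity of the index of the first flawed block. For $c>2/3$, the alternation is preceded by two long blocks.

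**Remark 1 (Comparison with AND).** A single step gives

$$K_1(c)=\max_{0<z<c}\ell(z)\ln(c/z),$$

so $K_1(1)=(\ln2)^2$. For every $c$ we have $K_2(c)>K_1(c)$. Indeed, turning at a small distance $x$ before the best single step reaches the axis loses $O(x)$ and gains $\ell(x)\ln(1+z/x)$. As $c\to0$, we have $K_1\sim c/e$ and $K_\infty\sim c/2$, so the advantage over AND tends to a factor $e/2$.

**Remark 2 (The numbers in Table I).** The staircase $(0.51,0.49)\to(0.51,0.09)\to(0,0.09)$ has value greater than $0.543$. Also,

$$(1-v)\Psi_1'(v)=2\ln\frac1{2v}-\frac{(1+v)\ell(v)}{v}$$

is strictly decreasing. Its root is $v\approx0.2449$, which gives $K_\infty(1)\approx0.5839$.

## V. Achievability: Decision-List Architectures

**Definition 2 (Block list).** A *block list* consists of an ordered sequence of disjoint blocks of inputs, a binary label for each block, and a default label. It outputs the label of the first block that contains a flaw. If no block contains one, it outputs the default.

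**Proposition 1.** Let $\epsilon=1$ and $1-\eta=o(q)$. Fix $\delta>0$ and a staircase with $s_0=c$, at most $T<\infty$ steps, and value $I>0$. There are ensembles with

$$\alpha\le(1+\delta+o(1))\,q\lambda/I$$

in which, with budget $T$, a valid variable is unresolved with probability $o(q)$ and a flaw with probability $o(1)$. For a one-step staircase, all checks can be taken to be AND.

*Proof.* Delete the steps of height zero, which can occur only at the end. Prolong the last remaining step until it meets an axis. This does not decrease $I$. Let $M$ be the number of steps and put $\mu_k=\ln(s_{k-1}/s_k)$.

*The verifier.* Index the two coordinates by $0$ and $1$, and let $\sigma_k$ be the one lowered in step $k$. Let $f$ be the block list whose $k$th block has $d_k=\lceil\mu_k/q\rceil$ inputs and label $\sigma_k$, with default $1-\sigma_M$.

As $q\to0$, blocks $1,\dots,k$ are flawless with probability tending to $s_k/c$. The probability that block $k$ is the first flawed one therefore tends to the length of step $k$ divided by $c$. Summing over the later blocks and the default gives

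$$c\,\mathbb P(\text{blocks }1,\dots,k\text{ are flawless},\ f\ne\sigma_k)\to z_k.\tag{3}$$

*The ensemble.* Use $M$ roles, in proportions $\pi_k=\mu_k\ell(z_k)/I$. Use $\alpha_1=(1+\delta)q\lambda/I$ copies of $f$ per variable, and attach block $k$ to role $k$. A variable of role $k$ must then have on average

$$D_k=\alpha_1d_k/\pi_k=(1+\delta+o(1))\,\lambda/\ell(z_k)$$

such checks. Give it $\lfloor D_k\rfloor$ or $\lceil D_k\rceil$ of them with this mean, each at a uniformly chosen position in the block.

In addition, place every variable in $\lceil\sqrt\lambda\rceil$ AND checks of arity $\lceil1/q\rceil$ within its own role. These cost $o(q\lambda)$ checks per variable.

*Valid variables.* We claim that, from round $k$ on, each message sent by a valid variable of role $k$ is $\mathsf U$ with probability $o(q)$.

Assume the claim for the roles below $k$, and consider an input $i$ in block $k$ at a round $t\ge k-1$. The earlier blocks have $O(1/q)$ inputs. By a union bound, all their valid inputs are received as $\{1\}$ with probability $1-o(1)$.

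Suppose that this happens, and that the event in (3) holds with $X_i$ set to $1$. Setting $x_i=0$ then makes the output $\sigma_k$ whatever the unknown inputs are, so $F^1_t(i,a)$ occurs. Thus $c\varphi_t^1(i,a)\ge z_k-o(1)$. By (2), the next message of a valid role-$k$ variable is $\mathsf U$ with probability at most

$$(1-z_k+o(1))^{D_k-2}=q^{1+\delta-o(1)}=o(q).$$

This proves the claim. The same bound applies to the final estimate.

*Flaws.* In round $T\ge M$, an AND check receives $\{1\}$ from all inputs other than a given one with probability

$$(1-q-o(q))^{\lceil1/q\rceil-1}\to1/e.$$

A flaw therefore stays unresolved with probability at most $(1-c/e+o(1))^{\sqrt\lambda}=o(1)$.

Finally, if $M=1$ we may name the coordinates so that $\sigma_1=0$. Then $f$ is AND. ∎

## VI. Converse: No Boolean Verifier Does Better

**Theorem 3 (Finite converse).** Let $q\le e^{-6}$ and $1\le T<\infty$, and let $\epsilon$, $c$ and $\eta$ be arbitrary. Every factor graph with $m$ checks and girth greater than $4T+4$ satisfies

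$$N_T(G)\le m\,\frac{K_T(c)+15/\lambda}{\lambda-3\ln\lambda}.$$

If all its verifier functions are monotone nondecreasing, $K_T(c)$ may be replaced by $K_1(c)$.

*Proof outline.* The time at which a variable is resolved depends on its value, so the order in which a check learns its inputs is itself informative. We handle this by giving each variable a deterministic deadline. A variable still unresolved at its deadline remains unlikely to be a flaw, and we reveal its value to its checks immediately afterward. Few flaws are certified by their deadlines. The others are charged to checks whose inputs now arrive in a fixed order, and for such checks block lists are extremal.

### A. One verifier with a fixed order of inputs

Let a finite set $J$ be partitioned into *levels* $J_0,\dots,J_T$, some possibly empty. Let $X_i$, $i\in J$, be independent with $\mathbb P(X_i=0)=r_i<1$.

For $f:\{0,1\}^J\to\{0,1\}$ and $i\in J_t$, let $\psi_i(f)$ be the probability that $f$ is constant on

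$$\{x:\ x_i=0,\ x_k=X_k\text{ for }k\in J_0\cup\dots\cup J_{t-1}\},$$

with a value different from $f(1,X_{-i})$. The *profile* of $f$ is the vector

$$\big(\mathbb P(f(X)=1),\ (\psi_i(f))_{i\in J}\big).$$

A block list is *adapted* if its blocks, possibly empty, are $B_0\subseteq J_0,\dots,B_T\subseteq J_T$ in this order.

**Lemma 1 (Block lists are extremal).** The profile of any $f$ is a convex combination of profiles of adapted block lists. If $f$ is monotone nondecreasing, constants and ANDs of subsets of $J$ suffice.

*Proof.* We use induction on the number of levels. With no levels, $f$ is constant.

Let $B$ be the set of $i\in J_0$ for which $f$ is constant on $\{x_i=0\}$. These half-cubes all contain the zero vector, so their constants have the common value $\sigma=f(0,\dots,0)$. Put $\rho=\prod_{i\in B}(1-r_i)$.

For a function $h$ of the later levels, let $h^+$ output $\sigma$ if $B$ contains a flaw, and $h$ otherwise. Then

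$$\mathbb P(h^+=1)=(1-\rho)\sigma+\rho\,\mathbb P(h=1),$$

$$\psi_i(h^+)=\begin{cases}\rho\,\mathbb P(h\ne\sigma)/(1-r_i),&i\in B,\\ 0,&i\in J_0\setminus B,\\ \rho\,\psi_i(h),&i\notin J_0.\end{cases}$$

The last case holds because a flaw in $B$ leaves a constant function, which forces nothing. Thus the profile of $h^+$ is an affine function of the profile of $h$.

Let $f_\xi$ be the restriction of $f$ obtained by setting $B$ to ones and $J_0\setminus B$ to $\xi$. The displayed formulas, applied to $h=f_\xi$ and averaged over $\xi=X_{J_0\setminus B}$, give the profile of $f$. For $i\in J_0\setminus B$, this uses the definition of $B$. Now apply the induction hypothesis to each $f_\xi$, and note that $h\mapsto h^+$ takes adapted lists to adapted lists.

Suppose that $f$ is monotone. If $\sigma=1$, then $f\equiv1$. Otherwise every $f_\xi$ is monotone, and $h\mapsto h^+$ preserves the class of constants and ANDs. ∎

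We measure the strength of a forcing probability by

$$g(x)=\ell\big(c(1-q)x\big),\qquad0\le x\le1.$$

This function is convex and increasing, with $g(0)=0$. The factor $1-q$ ensures that $g\le\lambda$ even when $c=1$.

**Lemma 2 (Budget of one verifier).** If $\lambda\ge6$ and every $r_i\le3\lambda^{-3}$, then

$$\sum_{t<T}\sum_{i\in J_t}r_i\,g(\psi_i(f))\le K_T(c)+14/\lambda.$$

For monotone nondecreasing $f$, the bound holds with $K_1(c)$.

*Proof.* The left side is convex in the profile. By Lemma 1 we may assume that $f$ is an adapted list, with labels $\sigma_t$. Inputs outside its blocks contribute nothing.

For $0\le t\le T$, let $P_t$ be the point with coordinates

$$c\,\mathbb P(B_0,\dots,B_{t-1}\text{ are flawless},\ f=b),\qquad b=0,1,$$

and let $s_t$ be their sum. Then $s_0=c$. In passing from $P_t$ to $P_{t+1}$, only coordinate $\sigma_t$ can decrease. Call the other coordinate $z_t$. After repeated points are removed, this is a staircase with at most $T$ steps. Moreover,

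$$\sum_{i\in B_t}r_i\le\ln\frac{s_t}{s_{t+1}},\qquad c\,\psi_i(f)=\frac{z_t}{1-r_i}\quad(i\in B_t).\tag{4}$$

The second identity holds because, when the earlier blocks are flawless, an output different from $\sigma_t$ requires $X_i=1$.

First consider the blocks with $z_t\le1-\lambda^{-2}$. For these, $1-r_i-z_t\ge\lambda^{-2}/2$, so

$$g(\psi_i)\le\ell\Big(\frac{z_t}{1-r_i}\Big)=\ell(z_t)+\ln\Big(1+\frac{r_iz_t}{1-r_i-z_t}\Big)\le\Big(1+\frac6\lambda\Big)\ell(z_t).$$

By (4), these blocks contribute at most $(1+6/\lambda)K_T(c)\le K_T(c)+12/\lambda$.

If $z_t>1-\lambda^{-2}$, then $s_{t+1}>1-\lambda^{-2}$. Apply (4) to all blocks up to the last such $t$. The sum of $r_i$ over these blocks is at most $\ell(\lambda^{-2})\le2\lambda^{-2}$. Since $g\le\lambda$, they contribute at most $2/\lambda$.

For monotone $f$ we need only consider ANDs, since constants contribute nothing. All steps then lower the same coordinate and merge into a single step. ∎

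### B. Proof of Theorem 3

Put $\Lambda=\lambda-3\ln\lambda>0$, so that $e^{-\Lambda}=q\lambda^3$.

*Step 1 (deadlines).* For a variable $i$, let

$$S_t(i)=\sum_{a\in\partial i}g\big(\varphi^1_t(i,a)\big).$$

Its deadline $t_i$ is the least $t\in\{0,\dots,T-1\}$ with $S_t(i)\ge\Lambda$, or $T$ if there is none. These numbers are deterministic, and $S_{t_i-1}(i)<\Lambda$ in all cases.

If $g(x)<\Lambda$, then $1-cx=e^{-g(x)}-cqx\ge q\lambda^3/2$. Consequently,

$$\ell(cx)-g(x)=\ln\Big(1+\frac{cqx}{1-cx}\Big)\le\frac{2cx}{\lambda^3}\le\frac{4g(x)}{\lambda^3}.$$

Summing gives $\sum_a\ell(c\varphi^1_{t_i-1}(i,a))\le\Lambda+1$.

Let $R_{ia}$ be the event $V^{(t_i)}_{i\to a}=\mathsf U$. By (2),

$$\mathbb P(R_{ia},X_i=1)\ge(1-q)\epsilon e^{-\Lambda-1}\ge\epsilon q\lambda^3/3.\tag{5}$$

Put $w_{ia}=\mathbb P(R_{ia},X_i=0)$. Since $w_{ia}\le\epsilon q$, we obtain

$$r_{ia}:=\mathbb P(X_i=0\mid R_{ia})\le3\lambda^{-3}.\tag{6}$$

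From now on, write $F^b_{ia}=F^b_{t_i}(i,a)$ and $\varphi^b_{ia}=\mathbb P(F^b_{ia})$.

*Step 2 (charging a certified flaw to its edges).* We claim that

$$\mathbb P\big(A_i=\mathsf U,\ \widehat M_i=\{0\}\big)\le\sum_{a\in\partial i}\Big[\epsilon q\,\varphi^0_{ia}+\frac{\mathbf 1\{t_i<T\}}{\Lambda}\,w_{ia}\,g(\varphi^1_{ia})\Big].\tag{7}$$

By a union bound, the first terms cover the case in which some check certifies the flaw by round $t_i$. If the first certificate arrives later, then $t_i<T$ and $R_{ia}$ holds for every $a\in\partial i$. This case has probability at most $\min_aw_{ia}$. The second terms cover it, because $\sum_ag(\varphi^1_{ia})\ge\Lambda$ when $t_i<T$.

We now sum the two terms of (7) over the inputs of a fixed check $a$. Let

$$J=\{i\in\partial a:\ R_{ia}\text{ holds}\}.$$

Messages only shrink, so

$$\text{every }k\in J\text{ sends }\mathsf U\text{ to }a\text{ in every round }t\le t_k.\tag{8}$$

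*Step 3 (early certificates are rare).* We show that the events

$$E_i=R_{ia}\cap\{X_i=1\}\cap F^0_{ia},\qquad i\in\partial a,$$

are disjoint. On $E_i$, the set (1) with $b=0$ and $t=t_i$ contains $X_{\partial a}$. Hence $f_a$ equals $Z_a$ throughout that set, and flipping coordinate $i$ of $X_{\partial a}$ changes the output.

Suppose that $E_i$ and $E_k$ both hold, with $k\ne i$ and $t_i\le t_k$. By (8), coordinate $k$ is free in the set associated with $E_i$. Flipping it therefore does not change the output, which contradicts $E_k$.

By independence, $\sum_i\mathbb P(R_{ia},X_i=1)\varphi^0_{ia}\le1$. Together with (5), this gives

$$\sum_{i\in\partial a}\epsilon q\,\varphi^0_{ia}\le3\lambda^{-3}.\tag{9}$$

*Step 4 (reduction to a fixed order).* Let $\mathcal H$ consist of $J$ and the values $X_k$ for $k\in\partial a\setminus J$. The pairs $(X_i,\mathbf 1_{R_{ia}})$ are independent across $i\in\partial a$. Given $\mathcal H$, the values in $J$ are therefore independent, with flaw probabilities $r_{ia}$.

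Restrict $f_a$ by the values outside $J$, and place each $i\in J$ at level $t_i$. Let $\psi_i^{\mathcal H}$ be the quantity of Section VI-A for this restricted function.

Suppose that $R_{ia}\cap F^1_{ia}$ holds. By (8) and soundness, the set (1) with $b=1$ and $t=t_i$ contains every $x$ with $x_i=0$ that agrees with $X$ outside $J$ and on the levels below $t_i$. So the event defining $\psi_i^{\mathcal H}$ occurs. Since $F^1_{ia}$ is independent of $R_{ia}$,

$$\varphi^1_{ia}\le\mathbb E\big[\psi_i^{\mathcal H}\mid R_{ia}\big].$$

Now use $w_{ia}=r_{ia}\mathbb P(R_{ia})$, Jensen's inequality, and Lemma 2, which applies by (6):

$$\sum_{i\in\partial a:\,t_i<T}w_{ia}\,g(\varphi^1_{ia})\le\mathbb E\sum_{i\in J:\,t_i<T}r_{ia}\,g(\psi_i^{\mathcal H})\le K_T(c)+\frac{14}\lambda.\tag{10}$$

Restrictions of monotone functions are monotone, so in the monotone case (10) holds with $K_1(c)$.

Summing (7) over all variables and applying (9) and (10) gives

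$$\frac{N_T(G)}m\le\frac3{\lambda^3}+\frac{K_T(c)+14/\lambda}{\Lambda}\le\frac{K_T(c)+15/\lambda}{\Lambda}.\qquad∎$$

### C. Proof of Theorem 1

Fix $q$, a finite $T$ and an ensemble. Delete every check that lies on a cycle of length at most $4T+4$. In expectation, $o(n)$ checks are deleted. Degrees are bounded, so this changes the estimates of $o(n)$ variables in expectation.

Theorem 3 therefore bounds the yield of the ensemble. The bound is uniform over ensembles. Since $K_T\le K_\infty$, it also gives a bound uniform in $T$. Letting $q\to0$ proves the upper bounds in (a) and (b).

The ensembles of Proposition 1 certify $(1-o(1))q$ flaws per variable. Taking $\delta$ small and $I$ close to $K_T(c)$ proves (c) and the lower bound in (a). One-step staircases give the lower bound in (b). ∎

**Remark 3 (Other local protocols).** By [1, Theorem 7], no sound $T$-round local protocol on an ensemble leaves asymptotically fewer variables unresolved than logical forcing. Apply this to the protocol that runs a given sound protocol alongside logical forcing. The given protocol then certifies, in expectation, only $o(n)$ variables that forcing misses. The upper bounds of Theorem 1 thus hold for all such protocols.

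## VII. Short Cycles and Lossy Links

### A. Short cycles close the gap to entropy

In the experiments of [1], short cycles raise the error floor. Overlaps between verifiers can also be used to advantage.

**Theorem 4 (Unrestricted graphs).** Let $\epsilon=c=\eta=1$. As $q\to0$,

$$\lambda\,\sup_{G,T}\frac{N_T(G)}{m}\to\ln2,$$

where the supremum is over all finite factor graphs with $m\ge1$ checks and all round budgets.

*Proof.* The set of certified flaws is a function $S(Z)$ of the vector $Z$ of check outputs. Soundness gives $\mathbb P(Z=z)\le q^{|S(z)|}$. Hence $\lambda N_T(G)\le H(Z)\le m\ln2$, with entropy measured in nats.

For the lower bound, fix an integer $k$. Take $\lceil k\sqrt\lambda\rceil$ ordered groups of $b=\lfloor1/(q\sqrt\lambda)\rfloor$ variables, and give each group one AND check. As $q\to0$, the total number of flaws converges in law to a Poisson variable $\Pi$ of mean $k$. The probability that some group has two flaws is at most $\lceil k\sqrt\lambda\rceil(bq)^2=o(1)$.

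We use the classical antichain design for one defective [14]. Let $D$ be the least integer with $\binom D{\lfloor D/2\rfloor}\ge b$, so that $D\sim\lambda/\ln2$. Assign distinct $\lfloor D/2\rfloor$-subsets $Q_u\subseteq\{1,\dots,D\}$ to the $b$ positions $u$ within a group.

For $1\le j\le k$ and $1\le e\le D$, add a check $(j,e)$ on all the variables. It outputs $0$ exactly when a $j$th flawed group exists and has a flaw at some position $u$ with $e\in Q_u$.

Suppose that no group has two flaws. The flawless groups are resolved in round $0$ by their AND checks. We show by induction that, for $j\le k$, the $j$th flawed group is resolved by round $2j$, using only the AND checks and the checks $(j',e)$ with $j'\le j$.

Let $u^*$ be the position of its flaw. For $u\ne u^*$, choose $e\in Q_u\setminus Q_{u^*}$. Check $(j,e)$ outputs $1$. By round $2j-1$ it has received the values of all earlier groups, and given those values a flaw at $u$ would make it output $0$. It therefore clears $u$. In round $2j$, the group's AND check certifies $u^*$.

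Thus

$$N_{2k}(G)\ge\mathbb E\min(\Pi,k)-o(1)\ge k-\sqrt k-o(1),$$

while $m\sim k\lambda/\ln2$. Let $q\to0$ and then $k\to\infty$. ∎

### B. Links into the verifiers must be reliable

A fixed rate of verifier or return-link erasure changes only the constant in Theorem 1. A fixed loss rate on the links into the verifiers changes the order of the yield.

**Proposition 2.** If $\eta<1$ and $G$ has girth greater than $4T+4$, then

$$N_T(G)\le\frac{m\,c\,q}{(1-q)(1-\eta)}.$$

*Proof.* Fix a check $a$. Let $E_i$ be the event that the link $i\to a$ is broken, $X_i=1$, and $F^0_T(i,a)$ holds. A broken link always delivers $\mathsf U$, so the argument of Step 3 shows that these events are disjoint. Hence

$$(1-\eta)(1-q)\sum_{i\in\partial a}\varphi^0_T(i,a)\le1.$$

A union bound gives $N_T(G)\le cq\sum_{(i,a)}\varphi_T^0(i,a)$, and the claim follows. ∎

In particular, a yield of order $1/\lambda$ on an ensemble requires $1-\eta=O(q\lambda)$.

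## VIII. Outlook

Three cases are not determined here.

*Private verdicts.* For fixed $\epsilon<1$, Theorem 3 still applies, and the ensembles of Proposition 1 can ignore the private verdicts. This places the limit points of $\lambda Y_T$ between $\epsilon K_T(c)$ and $K_T(c)$. The difficulty is that a list stops at its first flaw even when that flaw is already known.

*Intermediate link loss.* Theorem 1 covers $1-\eta=o(q)$, and Proposition 2 shows that $\lambda Y_T\to0$ when $1-\eta\gg q\lambda$. We do not know the constant between these scales.

*Fixed flaw probability.* Our bounds meet only as $q\to0$. The best verifier for a fixed $q$ remains unknown.

As in [1], flaws are independent and verdicts are never wrong. We also charge one unit per call regardless of arity, and our verifiers have arity of order $1/q$.

## IX. Conclusion

For rare flaws, with no private verdicts and reliable links into the verifiers, the choice of Boolean functions on a locally tree-like architecture reduces to the choice of a staircase in the plane. One step gives the AND test and the group-testing constant. Further steps give decision lists, which use both verdicts and lead to the dilogarithm law. Without erasures, the rest of the entropy bound is attainable by logical forcing, but only on architectures that are not locally tree-like.

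## Appendix: Proof of Theorem 2

Write points as $(x,y)$ and put $s=x+y$. A step that lowers $x$ has value $\int\ell(y)\,dx/s$ over the interval traversed. The case of $y$ is symmetric.

### A. Lower bound

Fix $\rho\in(0,1)$. Starting at $(v,v)$, multiply the two coordinates alternately by $\rho$. The $k$th pair of steps has value at least

$$\ell(v\rho^k)\ln(1/\rho)\ge\int_{v\rho^{k+1}}^{v\rho^k}\frac{\ell(u)}u\,du .$$

These integrals sum over $k\ge1$ to $\mathrm{Li}_2(v\rho)$. Finite staircases from $(v,v)$ therefore have values exceeding any number below $\mathrm{Li}_2(v)$. Taking $v=c/2$ gives $K_\infty(c)\ge\mathrm{Li}_2(c/2)$.

For $c>2/3$ and positive $v\in[1-c,1/3]$, precede this alternation by

$$(1-2v,\ c-1+2v)\to(1-2v,\ v)\to(v,v),$$

omitting any step of length zero. This gives

$$K_\infty(c)\ge\ln\frac1{2v}\,\ln\frac c{1-v}+\ell(v)\ln\frac{1-v}{2v}+\mathrm{Li}_2(v)=\Psi_c(v).\tag{11}$$

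### B. A potential function

We define a symmetric function $W\ge0$ on $\{x,y\ge0,\ 0<s\le1\}$. It suffices to do so for $x\ge y$.

In *region I*, where $x+2y\le1$, put

$$W(x,y)=\mathrm{Li}_2(y)+\ell(y)\ln\frac s{2y},\qquad W(x,0)=0.$$

In *region II*, where $x+2y>1$, put $v=(1-x)/2<y$ and

$$W(x,y)=W(x,v)+\ell(x)\ln\frac s{x+v}.$$

The two formulas agree on the common boundary. We claim that inside each region

$$\partial_xW\ge\ell(y)/s,\qquad\partial_yW\ge\ell(x)/s.\tag{12}$$

Put $d=x-y\ge0$.

*Region I.* Differentiation gives

$$\partial_xW=\frac{\ell(y)}s,\qquad\partial_yW=\frac{\ell(y)}s+\frac{\ell(d/s)}{1-y}.\tag{13}$$

Since $\ell(x)-\ell(y)=\ell(d/(1-y))$, the second inequality in (12) reads

$$s\,\ell(d/s)\ge(1-y)\,\ell\big(d/(1-y)\big).$$

This holds because $\ell(u)/u$ is increasing and $s\le1-y$. Equality holds on the line $x+2y=1$.

*Region II.* Here $\partial_yW=\ell(x)/s$. By the equality just noted, the terms involving $dv/dx$ cancel in $\partial_xW$. We obtain

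$$\Delta(y):=\partial_xW-\frac{\ell(y)}s=\frac1{1-x}\ln\frac s{x+v}+\frac{\ell(x)-\ell(y)}s-\frac{\ell(x)-\ell(v)}{x+v}.$$

For fixed $x$ we have $\Delta(v)=0$, and

$$s^2\Delta'(y)=\frac s{1-y}\cdot\frac d{1-x}-\ln\Big(1+\frac d{1-x}\Big)\ge0,$$

because $s\ge1-y$. Hence $\Delta\ge0$, which proves (12). By symmetry, (12) also holds for $x<y$.

### C. Upper bound

A step along an axis has value zero, and $W$ vanishes there. Along any other step, $W$ is continuous and the region boundaries are crossed finitely often. By (12), the value of the step is at most the decrease in $W$. Summing over the steps and using $W\ge0$ gives

$$K_\infty(c)\le\sup_{0\le y\le c/2}W(c-y,y).$$

The point $(c-y,y)$ lies in region I exactly when $y\le1-c$. On that range, (13) shows that $W(c-y,y)$ is nondecreasing in $y$.

If $c\le2/3$, this covers the whole range. The supremum is then $W(c/2,c/2)=\mathrm{Li}_2(c/2)$.

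If $c>2/3$, we may restrict to positive $y\ge1-c$. Then $v=(1-c+y)/2$ is positive and lies in $[1-c,1/3]$. The formula for region II gives $W(c-y,y)=\Psi_c(v)$, which matches (11). ∎
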